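\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\nn}{nn}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{defin}{Definition}

\title{Separating Nearest Neighbors from Adversarial Training\\ with Two Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Khoury and Hadfield-Menell showed that a nearest neighbor classifier can be robust with exponentially fewer samples than their model of ball-based adversarial training. Their example is a pair of parallel $k$-dimensional cubes, and their argument for a gap of $\Omega(2^{k/2})$ compares covering numbers at two scales. We give a proof of a few lines, on the same example, that uses neither covering estimates nor volumes. Nearest neighbors needs only a point and its mirror image, while the balls of adversarial training must reach every corner. The gap is at least $2^k$ when the side length exceeds $2$, and at least $2^k$ divided by a polynomial in $k$ for any other fixed side length. These bounds hold for every perturbation size below the margin and in every codimension. By a separate short argument, we show that a gap of $\Omega(2^{k/2})$ remains when the samples of each class must work against any placement of the samples of the other.

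\textbf{keywords:} adversarial training, nearest neighbors, sample complexity, high-dimensional geometry
\end{abstract}

\section{Introduction}

An accurate classifier can often be made to fail by a small change to its input \citep{Szegedy13}. The best-known defense, adversarial training, asks the classifier to be constant on a ball around each training point \citep{Goodfellow14,Madry17}. An adversary, however, may start from a point that is far from every training point. It is therefore natural to ask how much data is needed before correctness on the balls implies correctness everywhere near the data.

\citet{KH19} study this question for data lying on a manifold. Their main theorem says that adversarial training can need exponentially more samples than another algorithm. In its quantitative form, the other algorithm is nearest neighbors, the manifold consists of two parallel $k$-dimensional cubes, and the ratio of the minimum training set sizes is $\Omega(2^{k/2})$. Their proof derives a sampling density for each algorithm, converts each density to a number of samples by a volume estimate, and divides.

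This note makes two contributions. First, we prove the theorem without any of these steps (Theorem~\ref{thm:gap}). The cubes are mirror images, so one mirrored pair of samples gives nearest neighbors the best possible decision boundary. A ball, on the other hand, contains few of the $2^k$ corners of a cube. We keep the manifold, the norm and both algorithms, we allow every side length, and we obtain a larger gap. Second, we show that the gap does not depend on mirroring the samples (Theorem~\ref{thm:covers}). This result also establishes the comparison of covering numbers with which the earlier proof ends. It is not needed for the main theorem.

\section{Related Work}

\subsection{Adversarial Examples}
The result that we reprove is Theorem~1 of \citet{KH19}, together with its quantitative form, their Theorem~3. It first appeared, with essentially the same argument, in \citet{KH18}, and we know of no other proof in the literature. The model of adversarial training, the two cubes, and the two radii in our Theorem~\ref{thm:covers} all come from those papers. They also give sufficient sampling conditions for general manifolds, which we do not use.

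\citet{Wang18} and \citet{Hagai24} analyze the robustness of nearest neighbor classifiers, and the latter compare it experimentally with that of adversarial training. \citet{Schmidt18} show that robust learning can require more random samples than standard learning. \citet{Prach24} obtain an exponential gap of that kind by putting unknown labels on the vertices of a hypercube. Our lower bound shares with theirs the idea that a small sample misses most vertices. Their bound applies to every learner over a family of distributions, whereas the theorem considered here compares two learners on one manifold.

\subsection{Prototypes and Coverings}
Our tools are classical. A nearest neighbor rule can represent a halfspace with two mirrored prototypes; see, for example, \citet[Theorem~4]{Hajnal20}. Counting corners is an instance of bounding a covering by a packing \citep{KT59}. What we add is the observation that these two facts already give the theorem. The proof of Theorem~\ref{thm:covers} averages over the translates of a periodic set, in the manner of \citet{Blichfeldt14}, and bounds a volume by the Gaussian integral that \citet{Hadwiger75} used to express the Wills functional. Everything we need is proved below.

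\section{The Geometry of Data}
\label{sec:geom}

All distances are Euclidean. A data manifold $\cM=\cM_1\cup\cM_2\subset\R^d$ has one piece for each class. A \emph{training set} is a finite set $X\subset\cM$ in which each point is labeled by the piece containing it. For $S\subset\R^d$, write $S^\epsilon$ for the set of points at distance at most $\epsilon$ from $S$. A classifier $f:\R^d\to\{1,2\}$ \emph{correctly classifies} $\cM^\epsilon$ if $f=i$ on $\cM_i^\epsilon$ for $i=1,2$. The nearest neighbor classifier $f_{\nn}$ returns the label of a closest training point. The rule for breaking ties will not matter.

Let $1\le k<d$, and write points of $\R^d$ as $(u,v,t)\in\R^k\times\R^{d-k-1}\times\R$. For $s>0$ put $Q=[0,s]^k$ and
\[
\Pi_1=Q\times\{0\}\times\{0\},\qquad
\Pi_2=Q\times\{0\}\times\{2\},\qquad
\Pi=\Pi_1\cup\Pi_2 .
\]
Up to a translation this is the manifold of \citet{KH19}, who use the cube $[\ell,\mu]^k$, so that $s=\mu-\ell$. The \emph{decision axis}, which is the set of points equidistant from the two classes, is the hyperplane $t=1$. Its distance from the data, called the \emph{reach}, is $1$. We consider every perturbation size below the reach, that is, $0\le\epsilon<1$. Asymptotic statements refer to $k\to\infty$ with $s$ fixed.

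\section{Limitations of Adversarial Training}
\label{sec:limits}

\citet{KH19} model adversarial training by a learner $\cL$ about which only one thing is known: its output is correct on a ball around each sample, with radius equal to the reach. On $\Pi$ their model reads as follows.

\begin{defin}[Adversarial Training]
\label{def:adv}
A classifier is \emph{admissible} for a training set $X\subset\Pi$ if, for each $x\in X$, it gives the label of $x$ to the whole unit ball centered at $x$. The learner $\cL$ may return any admissible classifier. Thus $X$ \emph{suffices for $\cL$} if every admissible classifier correctly classifies $\Pi^\epsilon$.
\end{defin}

We take the balls to be open, so that balls of different classes are disjoint and admissible classifiers exist. The proofs apply equally to closed balls whenever an admissible classifier exists. A fine enough grid suffices for $\cL$, and the question is how small a sufficient set can be. As in the original paper, the answer concerns what correctness on the balls guarantees. A particular admissible classifier may do better.

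\begin{theorem}[\citealp{KH19}]
\label{thm:main}
For a suitable data manifold $\cM$, some algorithm correctly classifies $\cM^\epsilon$ from a training set that is smaller, by a factor exponential in $\dim\cM$, than every training set that suffices for $\cL$.
\end{theorem}

Theorem~\ref{thm:main} is an immediate consequence of the next statement, which strengthens Theorem~3 of \citet{KH19}.

\begin{theorem}
\label{thm:gap}
Let $1\le k<d$, $s>0$ and $0\le\epsilon<1$, and put $m=\lfloor 4/s^2\rfloor$. Let $X_{\nn}\subset\Pi$ be a smallest training set for which $f_{\nn}$ correctly classifies $\Pi^\epsilon$, and let $X_{\cL}\subset\Pi$ be a smallest training set that suffices for $\cL$. Then $|X_{\nn}|=2$ and
\begin{equation}
\frac{|X_{\cL}|}{|X_{\nn}|}\;\ge\;\frac{2^k}{(k+1)^m}\;\in\;\Omega\big(2^{k/2}\big).
\end{equation}
In particular, the ratio is at least $2^k$ when $s>2$.
\end{theorem}

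For $s>2$ the argument takes two sentences. A point of $\Pi_1$ and its mirror image in $\Pi_2$ have the decision axis as their bisector, so these two samples are enough for $f_{\nn}$. The learner $\cL$ may mislabel any of the $2^{k+1}$ corners of $\Pi$ that its balls miss, and no unit ball contains two corners. Appendix~\ref{app:gap} gives the proof for all $s$. Some dependence on $s$ is unavoidable: if $s\sqrt{k}/2+\epsilon<1$, then the centers of the two cubes suffice for $\cL$ and the ratio is $1$.

This settles the theorem as stated. The earlier proof, however, aims at a more demanding comparison, in which nearest neighbors must withstand badly placed samples of the opposite class. We show next that the gap holds in that sense too.

A finite subset of a set $S$ is a \emph{$\delta$-cover} of $S$ if it comes within distance $\delta$ of every point of $S$. Let $\cN(\delta,S)$ be the least size of a $\delta$-cover. Say that $Y_i\subset\Pi_i$ \emph{protects class $i$} if every point of $\Pi_i^\epsilon$ is strictly closer to $Y_i$ than to every point of the other cube. Once the training set contains such a $Y_i$, the classifier $f_{\nn}$ is correct on $\Pi_i^\epsilon$ wherever on $\Pi$ the remaining samples lie.

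\begin{theorem}
\label{thm:covers}
Fix $s>0$ and $0\le\epsilon<1$, and put $r=\sqrt{1-\epsilon^2}$ and $R=2\sqrt{1-\epsilon}$. There is a constant $c=c(s,\epsilon)>0$ such that the following hold for all $1\le k<d$.
\begin{enumerate}
\item Every training set that suffices for $\cL$ is an $r$-cover of $\Pi$.
\item For every $r$-cover $X$ of $\Pi$ there is an $R$-cover $Y=Y_1\cup Y_2$ of $\Pi$ such that $Y_i$ protects class $i$ for $i=1,2$, and $|X|\ge c\,2^{k/2}\,|Y|$.
\end{enumerate}
In particular, $\cN(r,\Pi)/\cN(R,\Pi)\in\Omega(2^{k/2})$.
\end{theorem}

The proof, in Appendix~\ref{app:covers}, never estimates either covering number. It repeats the finer cover periodically, dilates it by slightly more than $\sqrt2$, and keeps the points near the cube.

Theorem~\ref{thm:covers} deals with two points that the argument of \citet{KH19} passes over. First, that argument divides two estimates of the form $\cN(\delta,\Pi)\in\Theta(\vol_k\Pi/\delta^k)$, whose hidden constants depend on $k$. The usual upper and lower volume bounds differ by a factor of at least $2^k\ge(R/r)^k$, so they do not give the quotient by themselves. Second, because the cubes have a boundary, an arbitrary $R$-cover need not work for $f_{\nn}$. Take $k=s=1$, $d=2$ and $\epsilon=3/4$, so that $R=1$. Then $\{(1,0),(0,2)\}$ is an $R$-cover, yet the point $(-1/4,7/10)\in\Pi_1^\epsilon$ is closer to $(0,2)$ than to $(1,0)$. Neither issue arises in the proof of Theorem~\ref{thm:gap}.

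\section{Conclusions}
The exponential gap between nearest neighbors and ball-based adversarial training follows from a reflection and a count of corners. The count uses only points of the data manifold, so the gap is already present when $\epsilon=0$ and the codimension is $1$. On this example the cause of the gap is that a ball carries its label a bounded distance along the manifold, while a single Voronoi cell can contain an entire class.

\appendix

\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:gap}}
\label{app:gap}

\begin{proof}
Train $f_{\nn}$ on $a=(0,0,0)\in\Pi_1$ and $b=(0,0,2)\in\Pi_2$. For $q=(u,v,t)$ we have
\[
\|q-b\|^2-\|q-a\|^2=4(1-t).
\]
This is positive on $\Pi_1^\epsilon$, where $t\le\epsilon<1$, and negative on $\Pi_2^\epsilon$, where $t\ge2-\epsilon>1$. So $f_{\nn}$ correctly classifies $\Pi^\epsilon$. Each class needs a sample, so $|X_{\nn}|=2$.

Each of the $2^{k+1}$ corners of $\Pi$ lies in the unit ball around some point of $X_{\cL}$, since otherwise an admissible classifier could mislabel it. Such a ball meets only one cube. Two corners of that cube that differ in $j$ coordinates are at distance $s\sqrt{j}$. If both lie in the ball, then $s\sqrt j\le2$, that is, $j\le m$. The ball therefore contains at most $\sum_{j\le m}\binom kj\le(k+1)^m$ corners, and $|X_{\cL}|\ge2^{k+1}/(k+1)^m$.
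\end{proof}

\subsection{Proof of Theorem~\ref{thm:covers}}
\label{app:covers}

\begin{proof}
For (1) we follow \citet{KH19}. Let $u\in Q$. The point $(u,0,\epsilon)\in\Pi_1^\epsilon$ must lie in the unit ball around some sample, or an admissible classifier could mislabel it. Since $2-\epsilon>1$, that sample is a point $(x,0,0)$ of $\Pi_1$, and $\|u-x\|^2\le1-\epsilon^2=r^2$. The same holds for $\Pi_2$ by symmetry.

For (2), note that $r<2$, so the part of $X$ on each cube is an $r$-cover of that cube. The smaller part gives an $r$-cover $Z$ of $Q$ with $|Z|\le|X|/2$. Since $R/r=2/\sqrt{1+\epsilon}>\sqrt2$, we can choose $\eta>0$, depending only on $s$ and $\epsilon$, such that
\[
\lambda=\sqrt2\,(1+\eta/s)\qquad\text{satisfies}\qquad\lambda r<R .
\]

\emph{Construction.} For $\tau\in[0,\lambda s)^k$ let $W=\tau+\lambda(Z+s\mathbb{Z}^k)$. The translates of $Q$ by $s\mathbb{Z}^k$ cover $\R^k$, so every point of $\R^k$ is within $\lambda r$ of a point of $W$. Let $K=\{u\in\R^k:\dist(u,Q)\le3\}$, and let $P:\R^k\to Q$ move each coordinate to the nearest point of $[0,s]$. Let $Y_1\subset\Pi_1$ and $Y_2\subset\Pi_2$ be the two copies of $P(W\cap K)$.

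\emph{Size.} The function $\dist(u,Q)^2$ is a sum over coordinates, and $\int_{\R}e^{-\pi\dist(x,[0,s])^2/\eta^2}dx=s+\eta$. Hence
\[
\vol K\le\int_{\R^k}e^{\pi(9-\dist(u,Q)^2)/\eta^2}\,du=e^{9\pi/\eta^2}(s+\eta)^k .
\]
The set $W$ is a union of $|Z|$ translates of the lattice $\lambda s\mathbb{Z}^k$. For uniformly random $\tau$, each translate has on average $\vol K/(\lambda s)^k$ points in $K$. Since $\lambda s=\sqrt2\,(s+\eta)$, some choice of $\tau$ gives
\[
|Y|\le2\,|W\cap K|\le\frac{2\,|Z|\vol K}{(\lambda s)^k}\le e^{9\pi/\eta^2}\,2^{-k/2}\,|X| .
\]
We fix this $\tau$ and set $c=e^{-9\pi/\eta^2}$.

\emph{Covering and protection.} Let $u\in\R^k$ satisfy $\dist(u,Q)\le\epsilon$. Choose $z\in W$ with $\|u-z\|\le\lambda r<R$. Then $z\in K$, because $\epsilon+R<3$. Put $y=P(z)$. For any $w\in Q$, each coordinate $y_j$ lies between $z_j$ and $w_j$, so $|u_j-y_j|\le\max\{|u_j-z_j|,|u_j-w_j|\}$. Squaring and summing gives
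\begin{equation}
\label{eq:clamp}
\|u-y\|^2\le\|u-z\|^2+\|u-w\|^2<R^2+\|u-w\|^2\qquad\text{for all }w\in Q .
\end{equation}
Taking $u\in Q$ and $w=u$ shows that $Y$ is an $R$-cover of $\Pi$. Now let $q=(u,v,t)\in\Pi_1^\epsilon$, so that $\dist(u,Q)\le\epsilon$ and $t\le\epsilon$, and choose $y$ for $u$ as above. By \eqref{eq:clamp}, every point $(w,0,2)$ of $\Pi_2$ satisfies
\[
\|q-(w,0,2)\|^2-\|q-(y,0,0)\|^2=\|u-w\|^2-\|u-y\|^2+4(1-t)>-R^2+4(1-\epsilon)=0 .
\]
Thus $Y_1$ protects class $1$, and by symmetry $Y_2$ protects class $2$. Applying (2) to a smallest $r$-cover gives the last assertion of the theorem.
\end{proof}

\end{document}
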